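# Hardness of Overparameterized Training for Two-Layer Neural Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether extra hidden units make a two-layer neural network easy to train when the input dimension is fixed.

For every constant $C$ we prove that, given a sample in the plane that $k$ hidden units fit exactly, it is NP-hard to fit it with $k^C$ hidden units. Here $k$ is part of the input. This holds for ReLU or threshold units with a linear output unit, even if an error of $1/m$ is allowed on each of the $m$ examples. It also holds for threshold units with output unit PARITY. For threshold units with a weighted threshold output we prove the same gap in dimension six. Under the Exponential Time Hypothesis, $k^C$ can be replaced by $2^{k^\gamma}$ for some $\gamma>0$.

The proofs rest on a gap theorem for sparse linear systems over arbitrary normed abelian groups, and on a way of drawing such systems in the plane.

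## 1 Introduction

Two objections are often raised against hardness results for training neural networks. The reductions use inputs of very high dimension, and they give the learner no more hidden units than are strictly needed. We study what remains when both objections are granted.

Blum and Rivest [5] prove NP-completeness for networks with two hidden threshold units. Kuhlmann [15] extends this to arbitrary output units that depend on at least two inputs, and shows hardness of approximation for PARITY. His consistency results need dimension at least $2k+3$ for $k$ hidden units. Khot and Saket [14] show that intersections of two halfspaces remain hard to learn with any constant number of halfspaces, again in unbounded dimension.

In fixed dimension, every fixed width can be handled in polynomial time; see Arora, Basu, Mianjy and Mukherjee [1] for ReLU units. When the width is part of the input, Megiddo [16] shows that separating two planar sets by $k$ lines is NP-complete. Closest to our work, Froese and Hertrich [10] prove that fitting planar data with $k$ ReLU or threshold units and a linear output is NP-hard. These two results concern the exact optimum width.

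For several output units, this hardness disappears with a little extra width. In fixed dimension, all halfspaces on a sample of size $m$ can be listed. Greedy covering then finds a consistent network of width $O(k\log m)$ if the output unit is AND (Blumer, Ehrenfeucht, Haussler and Warmuth [6]), or if it may be any Boolean function. Boosting gives width $O(k^2\log m)$ for unweighted MAJORITY (Freund [9]). We know of no earlier result that excludes such an algorithm for ordinary ReLU or threshold networks.

We exclude it, along with every polynomial bound in $k$ and $\log m$, unless P = NP. Two inputs suffice for a linear output and for PARITY, and six suffice for a weighted threshold output. So in fixed dimension the output unit decides whether overparameterization helps. We also obtain a computational separation of depth from width. Planar data from a ReLU network of width $k$ can be fitted efficiently with $\mathrm{poly}(k,\log m)$ units in two hidden layers, but not in one.

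The algebraic part of the proof follows the approach of Arora, Babai, Stern and Sweedyk [2] and of Dinur, Kindler, Raz and Safra [8]. Assignments are replaced by sparse linear combinations of assignments, and the encoding is applied recursively. For recent, much stronger gaps for codes and lattices, see [11, 17]. We need a version that bounds the number of nonzero matrix entries used by a solution and tolerates errors, and we prove it from scratch. Our isolation lemma adapts the expander argument of Kalev and Ta-Shma [13]. Its use with the $\ell_1$-norm and a pruning step come from sparse recovery [3, 4]. In the geometric part, strips serve as building blocks as in [10], and the choice of an interval free of crossings follows Carrière, Cuturi and Oudot [7].

Section 2 gives definitions and preliminary lemmas, and Section 3 states the results. Section 4 proves the gap theorem for linear systems. Section 5 transfers it to the plane, and Section 6 treats the threshold output unit. Three proofs are deferred to the appendices.

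## 2 Models, definitions and preliminary results

A *sample* is a sequence of $m$ labeled rational points of $\mathbb R^n$. A *threshold unit* computes $\mathbf 1[\varphi(x)\ge0]$ and a *ReLU unit* computes $\max(0,\varphi(x))$, where $\varphi$ is affine. The *width* of a network is the number of its hidden units $f_i$. We consider three kinds of networks, with no bounds on their weights.

- A *regression network* computes $a_0+\sum_i a_if_i$ with real $a_i$. Each $f_i$ is a threshold unit or a ReLU unit.
- A *threshold classifier* has threshold units $f_i$. It outputs $+1$ if $a_0+\sum_i a_if_i\ge0$, and $-1$ otherwise.
- A *$G$-classifier*, for an abelian group $G$, has threshold units $f_i$ and weights $g_i\in G$. It outputs $+1$ if $g_0+\sum_i f_ig_i\ne0$, and $-1$ otherwise.

Networks with output unit PARITY are $\mathbb Z_2$-classifiers. The groups $\mathbb Z_q$ and $\mathbb R$ give modular and exact threshold output units.

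A *normed group* is an abelian group $G$ with a map $|\cdot|:G\to[0,\infty)$ such that $|0|=0$, $|-g|=|g|$ and $|g+g'|\le|g|+|g'|$. Every abelian group has the *discrete norm*, with $|g|=1$ for all $g\neq0$.

A *measure* on a finite set $\Sigma$ is a map $\mu:\Sigma\to G$, and $\|\mu\|=\sum_x|\mu(x)|$. Its *atoms* are the points with $\mu(x)\ne0$. It is *$K$-sparse* if it has at most $K$ atoms. For a map $\pi$ on $\Sigma$, the image $\pi\mu$ is obtained by summing over fibers. Clearly $\|\pi\mu\|\le\|\mu\|$.

The *loss* $L(\mu,\pi)$ is the distance from $\mu$ to the set of measures on whose atoms $\pi$ is injective. It is attained by *pruning* $\mu$, that is, by keeping one heaviest atom in each fiber.

**Lemma 2.1**

*(a) $|L(\mu,\pi)-L(\nu,\pi)|\le\|\mu-\nu\|$ and $\|\mu\|\le\|\pi\mu\|+2L(\mu,\pi)$.*

*(b) $\max\{L(\mu,\kappa),L(\kappa\mu,\pi)\}\le L(\mu,\pi\circ\kappa)\le 2L(\mu,\kappa)+L(\kappa\mu,\pi)$.*

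*(c) If $(\kappa_1,\dots,\kappa_a)$ is injective and $\pi$ factors through each $\kappa_u$, then*
$$\|\mu-\nu\|\le\sum_u\|\kappa_u\mu-\kappa_u\nu\|+(a+1)\big(L(\mu,\pi)+L(\nu,\pi)\big).$$

**Proof** (a) The loss is the distance to a set, and $\pi$ preserves the norm of a pruned measure.

(b) If $\pi\circ\kappa$ is injective on the atoms of $\mu'$, then so is $\kappa$, and $\pi$ is injective on the atoms of $\kappa\mu'$. This gives the first inequality. For the second, let $\mu'$ be $\mu$ pruned with respect to $\kappa$. Then $L(\mu',\pi\circ\kappa)=L(\kappa\mu',\pi)$, and we apply (a) twice.

(c) Pruning both measures with respect to $\pi$ accounts for the last term. Afterwards each fiber of $\pi$ holds at most one atom of each measure. Some $\kappa_u$ is injective on these at most two points, and so preserves the contribution of that fiber. ∎

Identify $\mathbb F_p^D$ with the polynomials of degree less than $D$. For $y\in\mathbb F_p$, the *jet of length $b$* is the linear map
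$$J_yf=(f(y),f'(y),\dots,f^{(b-1)}(y)).$$
We also apply $J_y$ to tuples consisting of $c$ polynomials and a *tag* from an arbitrary set. It then acts on each polynomial and keeps the tag.

**Lemma 2.2** *Let $b\ge2$ and $t^{b-1}>bDK$, and let $p>bDt$ be prime. Every set $S$ of at most $K$ such tuples satisfies*
$$\sum_{y\in\mathbb F_p}\big(|S|-|J_y(S)|\big)\le cbDt\,|S|.$$

**Proof** Call $f\in S$ *isolated* at $y$ if no other element of $S$ has the same image under $J_y$. It suffices to find, in every nonempty $S$, an element isolated at all but $cbDt$ points. We then remove it and use induction.

First let $S$ consist of single polynomials. Consider polynomials $Q(X_0,\dots,X_{b-1})$ over $\mathbb F_p$ of degree less than $t$ in each variable, and write $Q[f]=Q(f,f',\dots,f^{(b-1)})$. This has degree less than $bDt$. The requirement that $Q[f]=0$ for all $f\in S$ imposes at most $KbDt<t^b$ linear conditions. Choose a nonzero solution $Q$ of least total degree.

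The polynomial $Q$ is not constant. Let $X_r$ be the last variable occurring in it. Since $t<p$, we have $\partial_rQ\neq0$. By minimality, $(\partial_rQ)[f]\ne0$ for some $f\in S$. Let $y$ be any point other than the fewer than $bDt$ roots of this polynomial.

Suppose that $g\in S\setminus\{f\}$ and $J_yg=J_yf$. Then $g-f$ vanishes at $y$ to some order $e$ with $b\le e<p$. Expand $Q[g]-Q[f]$ in the differences $(g-f)^{(i)}$. The term $(\partial_rQ)[f]\cdot(g-f)^{(r)}$ vanishes at $y$ to order exactly $e-r\geq1$. The other linear terms vanish to higher order, and the nonlinear terms to order at least $2(e-r)$. Hence $Q[g]\ne Q[f]$, a contradiction. So $f$ is isolated at $y$.

For tuples, restrict to one tag that occurs. Choose a first component as above, restrict to the tuples having it, and continue with the next component. The $c$ exceptional sets add up. ∎

**Corollary 2.3** *In this setting let $Y\subseteq\mathbb F_p$ with $|Y|\ge cbDt/\delta$, and let $y$ be uniform in $Y$. Every $K$-sparse measure $\mu$ on the tuples satisfies*
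$$\mathbb E_y\,L(\mu,J_y)\le\delta\|\mu\|,\qquad (1-2\delta)\|\mu\|\le\mathbb E_y\|J_y\mu\|.$$
*Moreover, for some $y\in Y$ at most $2\delta K$ atoms are not isolated.*

**Proof** With $S_\tau=\{x:|\mu(x)|>\tau\}$ we have $L(\mu,J_y)=\int_0^\infty(|S_\tau|-|J_y(S_\tau)|)\,d\tau$. This gives the first inequality, and Lemma 2.1(a) gives the second. Finally, a set $S$ has at most $2(|S|-|J_y(S)|)$ elements that are not isolated at $y$. ∎

## 3 Main results

In each of the first three theorems, $C\ge1$ is an arbitrary constant. An instance consists of a sample of size $m$ and an integer $k\ge\log_2m$. All reductions are deterministic.

**Theorem 3.1** *For samples in $\mathbb R^2$ with labels in $\{0,1\}$, it is NP-hard to distinguish the following cases.*

- *The sample is fitted exactly by a regression network with at most $k$ ReLU units, and also by one with at most $k$ threshold units.*
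- *Every regression network of width at most $k^C$ errs by more than $1/m$ on some example.*

**Theorem 3.2** *For samples in $\mathbb R^2$ with labels $\pm1$, it is NP-hard to distinguish the following cases.*

- *A network of width at most $k$ with output unit PARITY is consistent with the sample. So is a $G$-classifier of width at most $k$, for every nontrivial abelian group $G$.*
- *For no abelian group $G$ is there a consistent $G$-classifier of width at most $k^C$.*

**Theorem 3.3** *For samples in $\mathbb R^6$ with labels $\pm1$, it is NP-hard to distinguish whether there is a consistent threshold classifier of width at most $k$, or none of width at most $k^C$.*

The theorems extend to every larger dimension by appending zero coordinates. For $C=2$ the reductions have $m\le k^{O(1)}$. Hence, in each case, the minimum width is also NP-hard to approximate within some fixed power of $m$.

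We use the Exponential Time Hypothesis (ETH) in the following form [12]: satisfiability of 3-CNF formulas with at most $s$ variables and $s$ clauses cannot be decided in time $2^{o(s)}$.

**Theorem 3.4** *There is an absolute constant $\gamma>0$ such that, under ETH, none of the three problems is solvable in polynomial time even when $k^C$ is replaced by $2^{k^\gamma}$.*

For comparison, a second hidden layer removes the difficulty. This is a routine covering argument, given in Appendix A.

**Proposition 3.5** *Each of the following can be done in polynomial time.*

*(a) In fixed dimension $n$, given a sample consistent with $k$ threshold units and any Boolean output unit, find a consistent threshold network with two hidden layers and $O((k\log m)^n)$ units.*

*(b) Given a planar sample fitted exactly by a regression network with $k$ ReLU units, fit it exactly by a ReLU network with two hidden layers and $O(k^4\log^2m)$ units.*

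Our results concern exact or very accurate fitting. They do not cover constant error, ReLU networks used as classifiers, or threshold classifiers in dimensions two to five.

## 4 General technique

In the plane we shall pay a constant number of hidden units for every nonzero matrix entry that a solution uses. The next theorem makes this number far smaller than the sparsity $K$ that it excludes.

**Theorem 4.1** *There is an absolute integer constant $c$ with the following property. Given a 3-CNF formula with at most $s$ variables and $s$ clauses, and integers $K\ge1$ and $c\le\Lambda\le s$, one can compute in time $(sK)^{O(\Lambda)}$ a matrix $A$ with entries in $\{0,\pm1\}$, without zero columns, and with a distinguished row $0$, such that the following hold.*

*(a) If the formula is satisfiable, some set of columns sums to the unit vector of row $0$. These columns have at most $k_0=s^cK^{c\Lambda^{-1/4}}$ nonzero entries in total.*

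*(b) If it is unsatisfiable, let $G$ be any normed group and $\varepsilon>0$. Every $K$-sparse vector $\xi$ over $G$ with $|(A\xi)_r|\le\varepsilon$ for all $r\ne0$ satisfies $|(A\xi)_0|\le s^cK\varepsilon$.*

Put $K^*=sK$. Fix a prime $p=(sK)^{O(1)}$ large enough for all applications of Corollary 2.3 below.

A *view* of an $\mathbb F_p$-space $V$ is a linear map $f$ on $V$. Its *labels* are the elements of $f(V)$, and its *dimension* is $\dim f(V)$. A *system* is a directed graph whose vertices carry views, such that every arc $f\to g$ has a linear map $\pi$ with $g=\pi\circ f$. Its *size* is the number of vertices and arcs.

A *family* assigns to each vertex $f$ a measure $\mu_f$ on its labels. It is $K$-sparse if every $\mu_f$ is. Its *defect* is the maximum of $\|\pi\mu_f-\mu_g\|$ over all arcs. A measure $\mu$ on $V$ induces the family $(f\mu)_f$. Subtracting an induced family does not change the defect.

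We first build a system of smaller views in which every sparse family of small defect is nearly induced.

**The gadget.** Let $W$ be a space of dimension at most $d$, where $d\le s$ exceeds a large absolute constant. Put
$$a=\lceil\sqrt d\,\rceil,\qquad b=\lceil\sqrt a\,\rceil,\qquad\delta=a^{-2}.$$
Let $t$ be the least integer with $t^{b-1}>6K^*ba^2$. Choose $Y\subseteq\mathbb F_p$ with
$$|Y|=a^4bt=O\big(a^5(K^*)^{2/b}\big).$$
Corollary 2.3 then applies to $6K^*$-sparse measures on tuples of at most $a$ polynomials of degree less than $a$. It also applies to such measures on single polynomials of degree less than $a^2$.

Write $W=W_1\times\dots\times W_a$ with subspaces $W_u\subseteq\mathbb F_p^a$. An element of $W$ is then an $a\times a$ matrix $Z$ with rows $Z_u\in W_u$. Let $H_y$ be the $b\times a$ matrix of $J_y$. For $i,j\in Y$ and $1\le u\le a$, the gadget has the views
$$C_j=ZH_j^{\top},\qquad R_i=H_iZ,\qquad R_{iu}=(H_iZ,\,Z_u),\qquad E_{iju}=(H_iZH_j^\top,\,Z_uH_j^\top)$$
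and the arcs $R_{iu}\to R_i$ and $R_{iu}\to E_{iju}\leftarrow C_j$.

A *port* is a view $T$ of $W$ of dimension at most $b$. Let $T_u$ be the value of $T$ on $Z$ with all rows after row $u$ set to zero. To *attach* $T$, add the views
$$R^T_{iu}=(H_iZ,\,Z_u,\,T_{u-1}),\qquad C^T_{ju}=(ZH_j^\top,\,T_u)\qquad(1\le u\le a),$$
and let $C^T_{j0}$ be the vertex $C_j$. Also add the vertices and arcs
$$R^T_{iu}\to(H_iZH_j^\top,\,Z_uH_j^\top,\,T_{u-1})\leftarrow C^T_{j,u-1},$$
$$C^T_{ju}\to(H_iZH_j^\top,\,T_u)\leftarrow R^T_{iu},\qquad\qquad C^T_{ja}\to T.$$
These arcs are valid because $T_{u-1}$ and $Z_u$ determine $T_u$.

All views have dimension at most $3ab\le d^{4/5}$. The gadget has size $O(a|Y|^2)$, and each port adds $O(a|Y|^2)$.

**Lemma 4.2** *Let $K'\le K^*$ and $\varepsilon>0$. Consider a $K'$-sparse family of defect at most $\varepsilon$ on a gadget with any number of ports. There is a $2K'$-sparse measure $\mu$ on $W$ with $\|\mu_f-f\mu\|=O(a\varepsilon)$ at every vertex $f$. The implied constant is absolute.*

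The proof is in Appendix B.

**Proof of Theorem 4.1** Let $V=\mathbb F_p^s$, with one coordinate for each variable.

*The initial system.* Use jets of length $\lfloor\Lambda^{1/4}\rfloor-3$. Choose $Y_0$ so that Corollary 2.3 holds with $\delta=1/4$ for $K^*$-sparse measures on $V$. The system has a root, which carries the identity. For each clause $\chi$ and each $y\in Y_0$, it has an arc from the root to the *terminal*
$$x\mapsto(x|_\chi,\,J_yx),$$
where $x|_\chi$ lists the variables of $\chi$. A label of this terminal is *admissible* if its first part is a $0/1$ assignment satisfying $\chi$. All labels of other vertices are admissible. The size is at most $s^{O(1)}K^{2\Lambda^{-1/4}}$.

*One round.* Suppose that all views have dimension at most $d$, where $d>\Lambda$. We form a new system in three steps.

1. Replace each vertex $f$ by a gadget on $W=f(V)$, with its views composed with $f$.
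2. For each old arc $f\to g$, regard the labels of $g$ as polynomials of degree less than $a^2$. For each $y\in Y$, attach $J_y\circ g$ to both gadgets, as one shared port vertex.
3. For each terminal $f$, attach $f$ itself as a port to its gadget. This is possible since $\Lambda^{1/4}\le b$. The port becomes the new terminal, with the same admissible labels.

The size grows by a factor $O(a|Y|^3)\le d^9(K^*)^{6/b}$.

Take a $K'$-sparse family of defect at most $\varepsilon'>0$ on the new system, where $K'\le K^*$. Lemma 4.2 yields a $2K'$-sparse measure $\mu_f$ for every old vertex. For an old arc, the shared ports give $\|J_y(\pi\mu_f-\mu_g)\|=O(a\varepsilon')$ for all $y\in Y$. By Corollary 2.3,
$$\|\pi\mu_f-\mu_g\|=O(a\varepsilon')\le d\varepsilon'.$$
So we obtain a $2K'$-sparse family of defect at most $d\varepsilon'$ on the old system. Its terminal measures are within $d\varepsilon'$ of the given ones.

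*Iteration.* Put $d_0=s$ and $d_{i+1}=d_i^{4/5}$, and perform rounds as long as $d_i>\Lambda$. There are at most $\log_2s$ rounds. Over these rounds,
$$\prod_i d_i\le s^5,\qquad \sum_i d_i^{-1/4}\le2\Lambda^{-1/4}.$$
As $b\ge d^{1/4}$ in each round, the final system has size $s^{O(1)}K^{O(\Lambda^{-1/4})}$. Each of its vertices has at most $p^\Lambda$ labels.

*The matrix.* There is a column for each vertex of the final system and each of its admissible labels. A vector $\xi$ is thus a family supported on admissible labels. For each arc $f\to g$ and each label $v$ of $g$, one row computes $(\pi\mu_f-\mu_g)(v)$. Row $0$ computes the sum of the measure at one fixed terminal.

If $x$ is a satisfying assignment, select the label $f(x)$ at each vertex $f$. These columns sum to the unit vector of row $0$. They have two nonzero entries per arc and one in row $0$. This proves (a).

Now let the formula be unsatisfiable, and let $\xi$ be as in (b). By sparsity its defect is at most $\varepsilon'=2K\varepsilon$. Undoing all rounds gives a $K^*$-sparse measure $\mu$ on $V$. Its image at each terminal is within $3s^5\varepsilon'$ of the measure that $\xi$ assigns to the corresponding final terminal.

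Let $\mu^\chi$ be the restriction of $\mu$ to those $x$ for which $x|_\chi$ is not a satisfying $0/1$ assignment of $\chi$. Since $\xi$ vanishes on inadmissible labels, the image of $\mu^\chi$ at every terminal of $\chi$ has norm at most $3s^5\varepsilon'$. Corollary 2.3 gives $\|\mu^\chi\|\le6s^5\varepsilon'$.

Every $x\in V$ fails some clause in this sense. Hence $\|\mu\|\le6s^6\varepsilon'$, and $|(A\xi)_0|\le9s^6\varepsilon'$. This proves (b). ∎

## 5 Hardness in the plane

Let $s$ be large, let $C$ be an integer, and put $k=s^{c+2}$. We use Theorem 4.1 with one of two choices.

- For Theorems 3.1 to 3.3, take $K=k^C$ and $\Lambda=(c(c+2)C)^4$. Then $(sK)^{O(\Lambda)}$ is polynomial in $s$.
- For Theorem 3.4, take $K=2^{\lfloor s^{1/8}\rfloor}$ and $\Lambda=\lceil\sqrt s\,\rceil$. Then $(sK)^{O(\Lambda)}=2^{O(s^{5/8})}$, and $K\ge2^{k^\gamma}$ for an absolute $\gamma>0$.

In both cases $k_0\le k/s$. Each reduction below runs in time $(sK)^{O(\Lambda)}$ and separates width $k$ from width $K$. In particular $\log_2m\le k$. Theorem 3.4 is therefore proved along with the others.

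We first turn the matrix into an incidence structure. Given weights on a set of lines, the *load* of a point is the sum of the weights of the lines through it.

**Lemma 5.1** *For some integer $B=(sK)^{O(\Lambda)}$ with $B\ge sK$, one can compute a set $\Pi\subset[-\frac14,\frac14]^2\cap\frac1B\mathbb Z^2$, a point $q_0\in\Pi$ and a set $\mathcal L$ of lines, with $|\Pi|,|\mathcal L|\le B$. Every line is horizontal or joins two points of $\Pi$, and contains a point of $\Pi\setminus\{q_0\}$. Moreover, the following hold.*

*(a) If the formula is satisfiable, weights $\pm1$ on at most $3k_0$ lines give load $1$ at $q_0$ and load $0$ on the rest of $\Pi$.*

*(b) Otherwise, consider $K$-sparse weights in a normed group whose loads on $\Pi\setminus\{q_0\}$ have norm at most $\varepsilon>0$. Then the load at $q_0$ has norm at most $B\varepsilon$.*

**Proof** Take a point $q_r$ for each row $r$ of $A$, and a horizontal line at its own integer height for each column. For each nonzero entry in row $r$, put a new point $q$ on the line of its column. If the entry is $-1$, add the line $qq_r$. If it is $+1$, add another new point $q'$ and the lines $qq'$ and $q'q_r$.

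Give each point $q_r$ and $q'$ an integer height of its own. Choose integer abscissae one at a time, avoiding all earlier points and all nonhorizontal lines through two earlier points. Only polynomially many values are excluded, and no unintended incidence arises.

Let $\xi$ be the weights of the horizontal lines. Zero load at the new points holds exactly when, for each entry $A_{rj}\ne0$, the line arriving at $q_r$ has weight $A_{rj}\xi_j$ and any intermediate line has weight $-\xi_j$. The load at $q_r$ is then $(A\xi)_r$. Loads of norm at most $\varepsilon$ at the new points change this by at most $2\varepsilon$ per entry.

Both claims now follow from Theorem 4.1, after choosing $B$ large enough and scaling by $1/B$. ∎

Distances and neighborhoods in the plane now refer to the maximum norm. An affine function is *normalized* if its gradient has $\ell_1$-norm $1$. Its absolute value is then the distance to its zero line. Let $\lambda_\ell$ be a normalized function vanishing on $\ell\in\mathcal L$.

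Put $w=B^{-c_1}$, $\eta=w/c_1$ and $h=B^{-c_2}$. Here $c_1$ is a large absolute integer, and $c_2$ is large compared with $c_1$. With $Q=[-1,1]^2$, define
$$\Omega_q=\{x:\|x-q\|\le w-\eta\}\quad(q\in\Pi),\qquad\qquad\Omega^1=\Omega_{q_0},$$
$$\Omega^0=\{x\in Q:|\lambda_\ell(x)|\ge w+\eta\text{ for all }\ell\in\mathcal L\}\ \cup\bigcup_{q\ne q_0}\Omega_q.$$
For $i=0,1$, let $X^i=\Omega^i\cap h\mathbb Z^2$. Thus the sample points fill a square densely, except for a narrow corridor along each line. Inside the corridors they appear only around the points of $\Pi$.

A point of $\Pi$ has distance at least $B^{-O(1)}\gg w$ from every line of $\mathcal L$ not containing it. So, in the satisfiable case, the weights $\xi_\ell$ of Lemma 5.1(a) give a function
$$F^*=\sum_\ell\xi_\ell\big(\mathbf 1[\lambda_\ell\ge-w]-\mathbf 1[\lambda_\ell\ge w]\big)\tag{1}$$
that equals $0$ on $\Omega^0$ and $1$ on $\Omega^1$.

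For the converse, a *step function* over a normed group $G$ is an expression
$$\Phi=g_0+\sum_{i}\mathbf 1[\varphi_i\ge0]\,g_i$$
with normalized $\varphi_i$ and with $g_i\in G$, possibly zero. Its *lines* are the zero lines of the $\varphi_i$. A point is *readable in $\Omega^i$* if its closed $2h$-neighborhood lies in $\Omega^i$ and meets no line of $\Phi$. This neighborhood contains three points $v$, $v+(h,0)$, $v+(0,h)$ of $X^i$, where $v$ has distance at least $h$ from all lines of $\Phi$.

**Lemma 5.2** *There is a number $M=B^{O(1)}$ with the following property. Suppose that the formula is unsatisfiable and $\varepsilon>0$. Let $\Phi$ be a step function with at most $K$ lines such that $|\Phi|\le\varepsilon$ at all points readable in $\Omega^0$. Then $|\Phi(x)|\le M\varepsilon$ at some point $x$ readable in $\Omega^1$.*

The proof is in Appendix C. It shows that lines of $\Phi$ which cross $\Omega^0$ must nearly cancel in thin bundles. The remaining lines follow the borders of the corridors, and Lemma 5.1(b) applies to them.

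**Proof of Theorem 3.2** Label $X^0$ by $-1$ and $X^1$ by $+1$. In the satisfiable case, multiplying (1) by any nonzero $g\in G$ gives a consistent $G$-classifier of width at most $6k_0\le k$. For $G=\mathbb Z_2$ its output unit is PARITY.

Suppose that the formula is unsatisfiable and that some $G$-classifier of width at most $K$ is consistent. Give $G$ the discrete norm, and let $\Phi$ be the weighted sum of the classifier. It is zero at all points readable in $\Omega^0$, and has norm $1$ at all points readable in $\Omega^1$. This contradicts Lemma 5.2 with $\varepsilon=1/(2M)$. ∎

**Proof of Theorem 3.1** Label $X^i$ by $i$, and repeat examples until $m\ge 30M/h$.

In the satisfiable case, (1) is an exact fit with threshold units. Each indicator $\mathbf 1[z\ge0]$ in (1) may be replaced by
$$\frac{\max(0,z+\eta)-\max(0,z-\eta)}{2\eta}$$
without changing its values on the sample. This gives an exact fit with at most $12k_0\le k$ ReLU units.

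Suppose that the formula is unsatisfiable and that a regression network $F$ of width at most $K$ has error at most $1/m$ on every example. Let $G$ be the group of affine functions on $\mathbb R^2$, normed by the sum of the absolute values of the coefficients. A ReLU term $a_i\max(0,\varphi_i)$ switches on the element $a_i\varphi_i\in G$ in a halfplane. A threshold term switches on a constant. Hence there is a step function $\Phi$ over $G$ with at most $K$ lines such that, off these lines, $\Phi(x)$ is the affine function that agrees with $F$ near $x$.

If $x$ is readable in $\Omega^i$, the three nearby sample points give
$$|\Phi(x)-i|\le\frac{9}{mh}<\frac1{3M}.$$
Lemma 5.2 then yields a point readable in $\Omega^1$ with $|\Phi(x)|\le1/3$. This contradicts $|\Phi(x)-1|<1/3$. ∎

## 6 The threshold output unit

A threshold output supplies only inequalities, whereas Lemma 5.2 needs a two-sided bound. We obtain one with four more coordinates. The sample is repeated at many scales, and at one of them the network splits into three independent summands.

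**Proof of Theorem 3.3** Choose $r=O(\log B)$ with $2^{r-2}>M$. For $1\le j<r$, choose a square of side $w$ inside $(j+1,j+2)\times(0,1)$ that has distance at least $2w$ from all lines of $\mathcal L$. Such a square exists since $Bw\ll1$. Let $U_j$ be its points in $h\mathbb Z^2$.

Define $F_0$ on $X=X^0\cup X^1\cup\bigcup_jU_j$ by
$$F_0=-1\text{ on }X^0,\qquad F_0=-1-4^r\text{ on }X^1,\qquad F_0=-3\cdot4^j\text{ on }U_j.$$
Put $A_0=0$ and $A_j=4^j$ for $j\ge1$. For $0\le j\le r$ let
$$Z_j=\{(1,\,j+\tfrac{i}{4K}):i=0,\dots,K\}.$$
Let $\zeta=B^{-c_3}$, where $c_3$ is large compared with $c_2$, and put $\Gamma=9\zeta^{-4}$.

The sample consists of all points $(x,\sigma z,\sigma'z')\in\mathbb R^6$ with
$$x\in X,\qquad z\in Z_j,\qquad z'\in Z_{j'},\qquad\sigma,\sigma'\in\{1,\Gamma,\dots,\Gamma^{2K}\}.$$
The label of such a point is the sign of $F_0(x)+A_j+A_{j'}$, with the sign of $0$ taken as $+1$. Both the number of points and their bit length are $B^{O(1)}$.

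*The satisfiable case.* On $X$, the function $F_0$ equals $-1-4^rF^*$ plus a staircase in $x_1$ with $r-1$ steps. The function
$$\sum_{i=1}^r(A_i-A_{i-1})\,\mathbf 1[z_2\ge(i-\tfrac12)z_1]$$
equals $A_j$ on all positive multiples of $Z_j$. Hence width $6k_0+3r\le k$ suffices.

*The unsatisfiable case.* Suppose that a threshold classifier of width at most $K$ is consistent. Its $i$-th hidden unit has an affine form $\varphi_i(x)+\beta_i\cdot z+\beta'_i\cdot z'$. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients.

Distinct points of $Z_j$ are at least $1/(4K)$ apart. So for each $i$, at most one $z\in Z_j$ has $|\beta_i\cdot z|<\zeta\|\beta_i\|_1$. Since $|Z_j|=K+1$, we can fix $z_j,z_j'\in Z_j$ such that, for all $i$,
$$|\beta_i\cdot z_j|\ge\zeta\|\beta_i\|_1,\qquad|\beta'_i\cdot z'_j|\ge\zeta\|\beta'_i\|_1.$$

Call $x\in X$ *clear* if it has distance at least $h$ from the zero lines of all nonconstant $\varphi_i$. For clear $x$ we have $|\varphi_i(x)|\ge\zeta\|\varphi_i\|_1$. Each of $X^0$, $X^1$ and $U_j$ contains clear points, because $Kh\ll w$. All three quantities $|\varphi_i(x)|$, $|\beta_i\cdot z_j|$ and $|\beta_i'\cdot z_j'|$ are also at most $1/\zeta$ times the respective norm.

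Choose $\sigma$, and then $\sigma'$, so that for every $i$ the nonzero numbers among
$$\|\varphi_i\|_1,\qquad\sigma\|\beta_i\|_1,\qquad\sigma'\|\beta'_i\|_1$$
differ pairwise by a factor of at least $\sqrt\Gamma=3\zeta^{-2}$. Each unit excludes at most one value of $\sigma$ and at most two values of $\sigma'$, so the choice is possible.

At the points $(x,\sigma z_j,\sigma'z'_{j'})$ with clear $x$, every nonconstant unit is now determined by its dominant term alone. The weighted sum of the classifier therefore has the form
$$\Phi(x)+e_j+e'_{j'},\qquad e_0=e'_0=0.$$
Here $\Phi$ is a real step function. We list among its lines the zero lines of all nonconstant $\varphi_i$, with weight zero where necessary.

The labels now give three sets of inequalities.

1. For clear $x\in X^0$, the pair $(j,j')=(0,0)$ is negative, while $(1,0)$ and $(0,1)$ are positive. Hence $e_1,e_1'>0$ and $-e_1\le\Phi(x)<0$.
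2. For clear $x\in U_j$, the pair $(j,j)$ is negative, while $(j+1,0)$ and $(0,j+1)$ are positive. Hence both $e_{j+1}$ and $e'_{j+1}$ exceed $e_j+e'_j$. By induction, $e_r>2^{r-2}e_1>Me_1$.
3. For clear $x\in X^1$, the pair $(r,0)$ is negative. Hence $\Phi(x)<-e_r$.

Every readable point has the same value of $\Phi$ as a nearby clear sample point. Thus $|\Phi|\le e_1$ at all points readable in $\Omega^0$, and $|\Phi|>Me_1$ at all points readable in $\Omega^1$. This contradicts Lemma 5.2. ∎

## A Appendix to Section 3

**Proof of Proposition 3.5** In fixed dimension, all subsets of the sample cut out by halfspaces can be listed in polynomial time. Each comes with a hyperplane that misses the sample.

(a) Some $k$ of these hyperplanes separate all pairs of differently labeled examples. Greedy set cover finds $O(k\log m)$ hyperplanes with the same property. Their arrangement has $O((k\log m)^n)$ cells. Use one AND unit for each cell containing a positive example, and an OR as the output.

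(b) The arrangement of the $k$ unknown lines, clipped to a bounding box, splits into $O(k^2)$ triangles. On each of them the target is affine. List all intersections of three halfplane subsets on which the labels agree with an affine function. Greedy set cover selects $O(k^2\log m)$ of them that cover the sample. Their lines form $O(k^4\log^2m)$ cells, and in each cell the labels agree with one affine function $\alpha$.

The first hidden layer passes on the input. It also computes, with two ReLU units per line, the side on which each example lies. For a given cell, let $v$ count the lines on whose wrong side the input lies. For sufficiently large $N$,
$$\max(0,\alpha-Nv)-\max(0,-\alpha-Nv)$$
equals $\alpha$ on the examples in the cell and $0$ on all others. The output sums these expressions over the cells. ∎

## B Appendix to Section 4

**Proof of Lemma 4.2** If two vertices have arcs to a common vertex, the images of their measures there differ by at most $2\varepsilon$. Steps 1 and 2 concern arbitrary sparse families on the gadget. Step 3 applies them to residuals of the given family.

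**Step 1.** *Consider a $6K'$-sparse family of defect at most $\varepsilon$, and put $N_0=\mathbb E_j\|\mu_{C_j}\|$. Then all its measures have norm $O(N_0+a\varepsilon)$.*

Put $\omega=1/(1-2\delta)$. The view $E_{iju}$ is $J_j$ applied to the rows of $R_{iu}$. So Corollary 2.3 gives
$$\|\mu_{R_{iu}}\|\le\omega(N_0+2\varepsilon).$$
Applying $J_i$ to the columns of $C_j$ gives the first component of $E_{ij1}$. Hence
$$\|\mu_{C_j}\|\le\omega\big(\max_i\|\mu_{R_{i1}}\|+2\varepsilon\big).$$
Treating the partial sums of a port as tags, we get in the same way
$$\|\mu_{R^T_{iu}}\|\le\omega\big(\max_j\|\mu_{C^T_{j,u-1}}\|+2\varepsilon\big),\qquad\|\mu_{C^T_{ju}}\|\le\omega\big(\max_i\|\mu_{R^T_{iu}}\|+2\varepsilon\big).$$
These inequalities are chained at most $2a+2$ times, and $\omega^{2a+2}=O(1)$. Every other vertex receives an arc from one of the vertices treated.

**Step 2.** *Consider a $3K'$-sparse family of defect at most $\varepsilon$ whose measures all have norm at most $N$. There is a $3K'$-sparse measure $\nu$ on $W$ with*
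$$\mathbb E_j\|\mu_{C_j}-C_j\nu\|=O(a\theta),\qquad\theta=\delta N+\varepsilon.$$

Write $\gamma_j$, $\rho_i$ and $\alpha_{iu}$ for the measures at $C_j$, $R_i$ and $R_{iu}$. For fixed $i,j$, let $e$ denote the map to $H_iZH_j^\top$ from the labels of any view that determines it. By Corollary 2.3, each of
$$L(\gamma_j,e),\qquad L(\rho_i,e),\qquad L(\alpha_{iu},J_j)\tag{2}$$
has average at most $\delta N$ over $i,j$.

The measure $J_j\alpha_{iu}$ is within $2\varepsilon$ of the image of $\gamma_j$ at $E_{iju}$. By Lemma 2.1(a,b),
$$L(J_j\alpha_{iu},e)\le L(\gamma_j,e)+2\varepsilon.$$
Let $\mathrm{pr}$ be the projection from $R_{iu}$ to $R_i$. On the labels of $R_{iu}$, the map $e$ factors both through $\mathrm{pr}$ and through $J_j$. So Lemma 2.1(b) gives
$$L(\alpha_{iu},\mathrm{pr})\le L(\alpha_{iu},e)\le2L(\alpha_{iu},J_j)+L(\gamma_j,e)+2\varepsilon.\tag{3}$$
Thus $\mathbb E_i\,L(\alpha_{iu},\mathrm{pr})=O(\theta)$ for every $u$.

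Fix $i$. For an atom $x$ of $\rho_i$, let $Z_u(x)\in W_u$ be the second component of a heaviest atom of $\alpha_{iu}$ above $x$. If there is none, put $Z_u(x)=0$. These rows form a matrix $Z(x)\in W$. Let $\nu_i$ be the image of $\rho_i$ under $x\mapsto Z(x)$, and let $\beta_{iu}$ be its image under $x\mapsto(x,Z_u(x))$. Comparing $\beta_{iu}$ with $\alpha_{iu}$ pruned along $\mathrm{pr}$, we find
$$\|\beta_{iu}-\alpha_{iu}\|\le2L(\alpha_{iu},\mathrm{pr})+\varepsilon.\tag{4}$$

We do not know that $H_iZ(x)=x$. We therefore work on the full product $\mathbb F_p^{b\times b}\times\mathbb F_p^{a\times b}$. Define two measures on it:

- $\tilde\nu$ is the image of $\rho_i$ under $x\mapsto(xH_j^\top,\,Z(x)H_j^\top)$;
- $\tilde\gamma$ is the image of $\gamma_j$ under $v\mapsto(H_iv,\,v)$.

Let $\pi$ be the first projection. Let $\kappa_u$ keep the first component and row $u$ of the second. By Lemma 2.1(b),
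$$L(\tilde\nu,\pi)\le L(\rho_i,e),\qquad L(\tilde\gamma,\pi)\le L(\gamma_j,e).$$
Further, $\kappa_u\tilde\nu=J_j\beta_{iu}$, and $\kappa_u\tilde\gamma$ is within $2\varepsilon$ of $J_j\alpha_{iu}$.

The second projections of $\tilde\nu$ and $\tilde\gamma$ are $C_j\nu_i$ and $\gamma_j$. Lemma 2.1(c) and (4) therefore give
$$\|C_j\nu_i-\gamma_j\|\le\sum_u\big(2L(\alpha_{iu},\mathrm{pr})+3\varepsilon\big)+(a+1)\big(L(\rho_i,e)+L(\gamma_j,e)\big).$$
By (2) and (3), the average of the right side over $i,j$ is $O(a\theta)$. Take $\nu=\nu_i$ for the best $i$.

**Step 3.** Now let $(\mu_f)$ be the given $K'$-sparse family. For a measure $\mu$ on $W$ put
$$N(\mu)=\max_f\|\mu_f-f\mu\|.$$
Suppose that $\mu$ is $2K'$-sparse. Apply Step 2 to the family $(\mu_f-f\mu)$, and put $\lambda=\mu+\nu$. This measure is $5K'$-sparse. Step 1, applied to $(\mu_f-f\lambda)$, gives
$$N(\lambda)=O\big(a\delta N(\mu)+a\varepsilon\big).$$

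It remains to restore the sparsity. By Corollary 2.3 there is a $j$ for which at most $10\delta K'\le K'$ atoms of $\lambda$ are not isolated by $C_j$. Keep these atoms. Also keep the at most $K'$ isolated atoms that $C_j$ maps to atoms of $\mu_{C_j}$. Delete the rest, and call the result $\mu'$.

Each deleted atom contributes its full norm to $\|\mu_{C_j}-C_j\lambda\|$. Hence $\|\lambda-\mu'\|\le N(\lambda)$. Since $a\delta=1/a$ and $a$ is large, the $2K'$-sparse measure $\mu'$ satisfies
$$N(\mu')\le2N(\lambda)\le\tfrac12N(\mu)+O(a\varepsilon).$$
Start with $\mu=0$ and repeat. As $\varepsilon>0$, finitely many repetitions give $N(\mu)=O(a\varepsilon)$. ∎

## C Appendix to Section 5

**Proof of Lemma 5.2** All implied constants are independent of $c_1$ and $c_2$. Terms of $\Phi$ whose lines miss $Q$ are absorbed into $g_0$.

Let $\tau$ be a sufficiently large constant multiple of $K^4h/\eta$. By the choice of $c_2$, we have $K^2\tau\ll\eta$. Join two terms of $\Phi$ if their normalized functions differ, up to sign, by at most $\tau$ on $Q$. Call the connected components *bundles*, and choose a representative $\varphi$ in each.Replacing a halfplane by its opposite negates its weight and changes $g_0$, and it leaves $\Phi$ unchanged off its lines. We may therefore assume that every member of a bundle is within $K\tau$ of its representative on $Q$. The *weight* of a bundle is the sum of the weights of its members.

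Call a point of $Q$ *good* if its distance from every representative line exceeds $2K\tau$. At good points, each bundle acts like its representative carrying the weight of the bundle. By an area count, every square of side $w/2$ in $Q$ contains a good point. Call a point *deep* if its $\eta$-neighborhood lies in $\Omega^0$.

**Claim 1.** *If a representative line contains a deep point, the weight of its bundle has norm at most $2K\varepsilon$.*

By symmetry between the coordinates, assume that the line has slope at most $1$ in absolute value. Consider the rectangle of width $\eta/4$ and height $\eta$ centered at the deep point.

Cut its horizontal range at the abscissae where two lines of $\Phi$ cross, and where a line of $\Phi$ crosses its top or bottom side. There are at most $3K^2$ cuts. So some remaining open interval $I$ has length at least $\eta/(16K^2)$. Over $I$, the lines that enter the rectangle traverse it from left to right without crossing each other. Their slopes are at most $16K^2$ in absolute value.

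Order these lines along the vertical segment over the midpoint of $I$. A gap between consecutive lines, or between a line and an end of the segment, is *wide* if it exceeds $100K^2h$. The midpoint of a wide gap is readable in $\Omega^0$.

If two consecutive lines have no wide gap between them, their vertical distance is at most $200K^2h$ throughout $I$, since they do not cross there. Their normalized functions then differ on $Q$, up to sign, by $O(K^2h/|I|)\le\tau$. So they belong to the same bundle.

The wide gaps thus divide the lines into runs, each contained in one bundle. All lines of our bundle traverse the rectangle, stay at least $\eta/4$ from its top and bottom, and have the same orientation. The bundle is therefore a union of runs, each with a wide gap on both sides.

Up to a common sign, the total weight of each run is the difference of the values of $\Phi$ in these two gaps. It has norm at most $2\varepsilon$. This proves Claim 1.

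Let $\Phi'$ be obtained by deleting all bundles covered by Claim 1 and replacing each other bundle by its representative. At good points,
$$|\Phi-\Phi'|\le2K^2\varepsilon.\tag{5}$$

For each $\ell\in\mathcal L$, fix a point $q\in\ell\cap\Pi$ different from $q_0$. For $\ell'\neq\ell$, the part of $\ell\cap Q$ within distance $\sqrt w$ of $\ell'$ has length at most $B^{O(1)}\sqrt w$. Since $c_1$ is large, we can choose points $q^-,q^+\in\ell$ with midpoint $q$ such that
$$\tfrac1{16}\le\|q^\pm-q\|\le\tfrac18,\qquad|\lambda_{\ell'}(q^\pm)|>\sqrt w\quad\text{for all }\ell'\ne\ell.$$
Put $Q'=[-\frac12,\frac12]^2$. Call $x\in Q'$ *safe* if $\big||\lambda_\ell(x)|-w\big|\ge w/2$ for all $\ell\in\mathcal L$.

**Claim 2.** *Let $\varphi$ be a representative in $\Phi'$ whose line meets $Q'$. There are $\ell\in\mathcal L$ and $\varsigma\in\{\pm1\}$ such that one of $\varphi$ and $-\varphi$ has the same sign as $\lambda_\ell-\varsigma w$ at all safe points.*

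The line contains a segment of length $1/4$ inside $[-\frac34,\frac34]^2$. None of its points is deep, so the strips $|\lambda_\ell|\le2w$ cover this segment. One of them covers a length of at least $1/(4B)$. For this $\ell$, after possibly negating $\varphi$, the affine function
$$\psi=\lambda_\ell-\varphi$$
has coefficients $O(Bw)$.

There are points $x^\pm$ on the line $\varphi=0$ within distance $O(Bw)$ of $q^\pm$. They are far from the other lines of $\mathcal L$, and they are not deep. Hence $|\psi(x^\pm)|=|\lambda_\ell(x^\pm)|\le w+2\eta$, and so
$$|\psi(q^\pm)|\le w+2\eta+O(B^2w^2)\le w+3\eta.$$
On the other hand, all points within distance $w-2\eta$ of $q$ are deep. Therefore
$$|\psi(q)|=|\varphi(q)|\ge w-2\eta.$$

Since $\psi(q)$ is the average of $\psi(q^-)$ and $\psi(q^+)$, all three values equal $\varsigma w+O(\eta)$ for one sign $\varsigma$. The same estimate then holds on $\ell\cap[-2,2]^2$. Comparing $x\in Q'$ with a nearest point of $\ell$ gives
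$$\varphi(x)=\lambda_\ell(x)-\varsigma w+O(\eta)+O\big(Bw\,|\lambda_\ell(x)|\big).$$
At safe points, $|\lambda_\ell-\varsigma w|\ge\max(w/2,\,|\lambda_\ell|/3)$. This exceeds the error terms because $c_1$ is large. Claim 2 follows.

Representatives whose lines miss $Q'$ are constant there. So, by Claim 2, at all safe points
$$\Phi'=g+\sum_{\ell\in\mathcal L}\Big(\mathbf 1[|\lambda_\ell|<w]\,\xi_\ell+\mathbf 1[\lambda_\ell>w]\,\beta_\ell\Big),\tag{6}$$
where $g\in G$, and $\xi$ and $\beta$ are $K$-sparse.

For each $\ell$, take two squares of side $w/2$ centered at points within distance $3w$ of $q^+$, where $\lambda_\ell=3w$ and $\lambda_\ell=-3w$ respectively. Choose a good point in each. Both points are safe and readable in $\Omega^0$, and their values in (6) differ by exactly $\beta_\ell$. By (5), $|\beta_\ell|=O(K^2\varepsilon)$. Evaluating (6) at one such point then gives $|g|=O(K^3\varepsilon)$.

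Finally, for each $q\in\Pi$ choose a good point $x_q$ in the square of side $w/2$ centered at $q$. It is safe. It is readable in $\Omega^1$ if $q=q_0$, and in $\Omega^0$ otherwise. By (5) and (6),
$$\Big|\Phi(x_q)-\sum_{\ell\ni q}\xi_\ell\Big|=O(K^3\varepsilon).$$
The loads of $\xi$ on $\Pi\setminus\{q_0\}$ thus have norm $O(K^3\varepsilon)$. By Lemma 5.1(b), its load at $q_0$ has norm $O(BK^3\varepsilon)$. Hence $|\Phi(x_{q_0})|\le M\varepsilon$ with $M=O(B^4)$. ∎
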